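# ON THE WORST-CASE NUMBER OF NEWTON STEPS FOR A SYSTEM OF NONLINEAR MATRIX EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Newton steps, taken from zero in exact arithmetic, are needed to approximate the minimal nonnegative solution of the $n\times n$ system $A_1X^2+B_1Y+C_1=0$, $A_2Y^2+B_2X+C_2=0$, where $A_i,C_i\ge0$ and $-B_i$ is a nonsingular M-matrix. Suppose that this solution exists and has entries at most $2^b$, and that the nonzero entries of $-B_i^{-1}A_i$ and $-B_i^{-1}C_i$ are at least $2^{-b}$, where $b\ge1$. We prove that $2^{O(n^2/\log n)}(b+\log(1/\varepsilon))$ steps give relative error $\varepsilon$. The order of the exponent is sharp: there are systems with $b=O(\log n)$, satisfying the hypotheses of the convergence theorem of Kim, Seo and Kim, for which the first correct bit takes $2^{\Omega(n^2/\log n)}$ steps. We also use progression-free sets to embed every quadratic fixed point system with nonnegative coefficients and at most $m$ variables and terms in a matrix system of order $m^{1/2+o(1)}$. It follows that, among all systems of order $n$ with a nonnegative solution, the worst asymptotic cost of one bit is $2^{n^{2-o(1)}}$ steps.

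## 1. Introduction

The subject of this paper is the system

$$
\begin{aligned}
F_1(X,Y)&=A_1X^2+B_1Y+C_1=0,\\
F_2(X,Y)&=A_2Y^2+B_2X+C_2=0,
\end{aligned}\tag{1.1}
$$

with unknowns $X,Y\in\mathbb R^{n\times n}$. Throughout, $A_i$ and $C_i$ are nonnegative and $-B_i$ is a nonsingular M-matrix for $i=1,2$. We call $n$ the *order* of the system. Kim, Seo and Kim [7] proposed the Newton iteration

$$
\begin{aligned}
A_1X_kH_1+A_1H_1X_k+B_1H_2&=-F_1(X_k,Y_k),\\
A_2Y_kH_2+A_2H_2Y_k+B_2H_1&=-F_2(X_k,Y_k),\\
X_{k+1}=X_k+H_1,\qquad Y_{k+1}&=Y_k+H_2,
\end{aligned}\tag{1.2}
$$

with $X_0=Y_0=0$. They proved its monotone convergence under the following hypothesis.

**(H+)** $A_1$ and $A_2$ are irreducible, and there are $U,V>0$ with $F_1(U,V)\le0$ and $F_2(U,V)\le0$.

We also use a weaker hypothesis.

**(H)** System (1.1) has a nonnegative solution.

Under either one there is a minimal nonnegative solution $(S_X,S_Y)$, which may have zero entries. No bound on the number of steps is given in [7]. Our question is how large this number can be for a given order.

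System (1.1) arises from two quadratic matrix equations $AZ^2+BZ+C=0$ by exchanging the unknowns in their linear terms. For the quadratic equation of a quasi-birth-death process, Etessami, Wojtczak and Yannakakis [6] showed that a decomposed Newton method needs only polynomially many steps. They also showed that tree-like processes are as general as probabilistic pushdown automata, for which exponentially slow examples exist.

For fixed point systems of $m$ scalar quadratic equations with nonnegative coefficients, Esparza, Kiefer and Luttenberger [4] proved that asymptotically $m2^m$ steps per bit suffice, and that $2^{m-1}$ may be necessary. Stewart, Etessami and Yannakakis [10] obtained bounds for the decomposed method that include the initial phase. Since (1.1) has $2n^2$ scalar unknowns, these results give upper bounds of the form $2^{O(n^2)}$. Encoding the known examples with a separate row for each scalar variable gives lower bounds of the form $2^{\Omega(n)}$ at best. We know of no earlier result that narrows this gap.

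We show that the true exponent has order $n^2/\log n$. The upper bound holds under (H), with a linear factor for the logarithmic size of the data and for the number of bits required (Theorem 2.5). The lower bound holds under (H+), for data with $O(\log n)$ bits per entry (Theorem 4.3). We also show that a system of order $n$ can contain an arbitrary quadratic system with nonnegative coefficients and $n^{2-o(1)}$ variables and terms (Theorem 3.4). This determines the worst asymptotic rate under (H), up to the $o(1)$ in the exponent (Theorem 4.5).

The quantity $n^2/\log n$ occurs in Pierre's theorem [8] on the shortest well-bracketed word accepted by a finite automaton. We use his lower bound, and Lemma 2.3(b) is a version of his upper bound. The new counting result is Lemma 2.3(a). The idea of using progression-free sets to obtain many independent products from one matrix product comes from [3, 9].

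Section 2 proves the upper bound. Section 3 embeds other systems in (1.1), and Section 4 uses these embeddings to construct slow examples.

We fix some notation. Inequalities between matrices are entrywise, $\mathbf 1$ is the vector of ones, and $\circ$ is the entrywise product. The norm $\|\cdot\|$ is the maximum norm for vectors and the maximum row sum norm for matrices. Logarithms have base 2 unless written $\ln$, and all implied constants are absolute. We use repeatedly that a matrix $J\ge0$ has spectral radius $\rho(J)<1$ if and only if $0\le h\le Jh$ implies $h=0$.

## 2. An upper bound for Newton's iteration

Put $\hat A_i=-B_i^{-1}A_i\ge0$ and $\hat C_i=-B_i^{-1}C_i\ge0$. Then (1.1) is equivalent to

$$
(X,Y)=G(X,Y):=(\hat A_2Y^2+\hat C_2,\ \hat A_1X^2+\hat C_1).\tag{2.1}
$$

Multiplying equations by nonsingular matrices does not change Newton steps, so (1.2) is Newton's iteration for (2.1).

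**Definition 2.1.** A map $f:\mathbb R^m\to\mathbb R^m$ is *monotone* if its components are polynomials with nonnegative coefficients. Its linearization at $x$ is $\mathcal L_x(y)=f(x)+f'(x)(y-x)$.

For $0\le x\le x'\le y$, Taylor's formula gives

$$
\mathcal L_x(y)\le\mathcal L_{x'}(y)\le f(y),\qquad f(y)-f(x)\le f'(y)(y-x).\tag{2.2}
$$

**Theorem 2.2** (see [4, Theorem 2.4 and Proposition 4.2]). *Let $f$ be monotone, with $f(u)\le u$ for some $u\ge0$. Then $f$ has a least nonnegative fixed point $\mu$, and $\mu\le u$ for every such $u$. The sequence*

$$
x_0=0,\qquad x_{k+1}=x_k+\sum_{j\ge0}f'(x_k)^j\bigl(f(x_k)-x_k\bigr)
$$

*is well defined, satisfies $x_k\le f(x_k)\le x_{k+1}\le\mu$, and converges to $\mu$.*

We call $(x_k)$ the *Newton sequence* of $f$. The vector $x_{k+1}$ is the limit of the iterates of $\mathcal L_{x_k}$ started at $x_k$. Hence

$$
x_{k+1}=\mathcal L_{x_k}(x_{k+1}),\qquad x_{k+1}\le y\ \text{ whenever }\ y\ge x_k,\ \mathcal L_{x_k}(y)\le y.\tag{2.3}
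$$

In particular, this is the ordinary Newton step whenever $I-f'(x_k)$ is nonsingular. If the linear equations in (1.2) are singular, we take the Newton sequence as the meaning of (1.2). This does not occur in the examples of Section 4.

Assume (H) for the rest of this section. Entries that vanish in $\mu=(S_X,S_Y)$ vanish in all iterates, and we delete them. The remaining $m\le2n^2$ entries are called *variables*; we may assume $m\ge1$. They satisfy $x=c+Q(x,x)$, where $c\ge0$ and $Q$ is a symmetric bilinear map with nonnegative coefficients.

Draw an arc from $v$ to $u$ if $u$ occurs in the equation for $v$. A strongly connected component of this graph is *nonlinear* if the equation of one of its variables has a monomial with both factors in the component. Let $d$ be the number of nonlinear components.

A *tree for $X_{ij}$* has its root labelled $X_{ij}$ and is one of the following:

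- a single leaf, of weight $(\hat C_2)_{ij}>0$;
- a root of weight $(\hat A_2)_{ik}>0$, with a left subtree for $Y_{kl}$ and a right subtree for $Y_{lj}$.

Trees for $Y_{ij}$ are defined symmetrically. The weight of a tree is the product of the weights of its nodes, and $|T|$ is its number of leaves. The vectors

$$
\mu^{(1)}=c,\qquad \mu^{(j)}=\sum_{i=1}^{j-1}Q(\mu^{(i)},\mu^{(j-i)})
$$

give the total weights of the trees with $j$ leaves. For $0\le t\le1$, the sum $\sum_jt^j\mu^{(j)}$ is the least fixed point of $tc+Q(x,x)$, as fixed point iteration from zero shows. In particular, every variable has a tree. Let $\ell(v)$ be the least number of leaves of a tree for $v$, and put $L=\max_v\ell(v)$.

**Lemma 2.3.** *For $n\ge2$ we have*

(a) $d=O(n^2/\log n)$;

(b) $\log L=O(n^2/\log n)$.

*Proof.* The bounds $d\le m$ and $L\le2^m$ allow us to assume $n\ge16$. Put $w=\lfloor\frac14\log n\rfloor$.

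We first describe an exchange operation. Give the nodes of a tree their usual addresses $\pi\in\{0,1\}^*$. The letter ($X$ or $Y$) of the root determines the letter at every address. Let $\pi^+$ be the address following the subtree at $\pi$ in preorder, so that $(\sigma01^j)^+=\sigma1$ and $(1^j)^+=\infty$.

List the nodes in preorder, recording for each its address and the row index of its label. End the list with $\infty$ and the column index of the root. For a fixed root letter, this identifies the trees for the $(i,j)$ entry with the walks from $(\emptyset,i)$ to $(\infty,j)$ in a fixed directed graph. Its arcs go from $(\pi,p)$ to $(\pi0,q)$ if $\hat A_{pq}>0$, and to $(\pi^+,q)$ if $\hat C_{pq}>0$. Here $\hat A,\hat C$ are the coefficients in the equation for the letter at $\pi$. The column index of the node at $\pi$ is the index recorded at $\pi^+$.

A *key* of a tree consists of:

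- its root letter;
- the addresses $\alpha,\beta$, of length at most $w$, of two disjoint subtrees, with $\alpha$ first in preorder;
- an index $p$ that is the row index at both $\alpha$ and $\beta$.

There are at most $2n\cdot4^{w+1}\le8n^{3/2}$ possible keys. If $T$ and $T'$ have a common key, both walks pass through $(\alpha,p)$ and $(\beta,p)$. Replace the part of $T$ between these vertices by the corresponding part of $T'$. The result is a tree $T''$ for the same variable as $T$, and

$$
T''\text{ contains the subtree }T'_\alpha,\qquad |T''|\le|T|-|T_\alpha|+|T'|.\tag{2.4}
$$

(a) At most $2n^2/w$ components have more than $w$ variables. Consider a nonlinear component with at most $w$ variables. It contains a variable $v$ whose equation has a monomial with both factors in the component. From each factor a path of length less than $w$ leads back to $v$. Completing the side branches arbitrarily gives a tree for $v$ with two disjoint subtrees for $v$ at depths at most $w$. Assign the corresponding key to the component.

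Suppose that the components of $v$ and $v'$ receive the same key. By (2.4), some tree for $v$ contains the label $v'$, so there is a path from $v$ to $v'$. By symmetry there is a path back, and the components coincide. Thus $d\le2n^2/w+8n^{3/2}$.

(b) Order the variables $v_1,\dots,v_m$ so that $\ell_i=\ell(v_i)$ is nondecreasing, and put $\Sigma_i=\ell_1+\dots+\ell_i$. Every subtree of a smallest tree is a smallest tree for its own label. Hence $\ell_1=1$ and $\Sigma_i\le3\Sigma_{i-1}$ for $i\ge2$. Call $i$ *exceptional* if $\ell_i>2^{w+2}$ and $\ell_i>2\Sigma_{i-1}/w$.

Let $i$ be exceptional and take a smallest tree for $v_i$. Call a node *large* if its subtree has more than $\ell_i/2^{w+2}$ leaves; no leaf is large. For $1\le r\le w$, the nodes of depth $r$ and the leaves of smaller depth number at most $2^w$, and their subtrees partition the leaves. The large nodes of depth $r$ therefore account for at least $3\ell_i/4$ leaves.

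Summing over $r$, the subtree sizes of the large nodes of depths $1,\dots,w$ total at least $3w\ell_i/4>\Sigma_{i-1}$. Their labels lie among $v_1,\dots,v_{i-1}$, so two of them have the same label $u$. The two subtrees have equal size and are thus disjoint. Assign the corresponding key to $i$.

If $j<i$ receive the same key, then (2.4) and minimality give $\ell_j\ge\ell(u)>\ell_i/2^{w+2}$. Let $j$ and $i$ be the first and last indices with a given key. The product of the ratios $\Sigma_t/\Sigma_{t-1}$ over all indices with this key is at most

$$
\Sigma_i/\Sigma_{j-1}\le3m\ell_i/\ell_j\le3m2^{w+2}.
$$

The indices with $\ell_t\le2^{w+2}$ form an initial segment and contribute a factor of at most $m2^{w+2}$. Every remaining ratio is at most $1+2/w$. Therefore

$$
\ln L\le\ln\Sigma_m\le\frac{2m}{w}+(8n^{3/2}+1)\ln(3m2^{w+2})=O(n^2/\log n).\qquad\square
$$

Now fix $b\ge1$ such that

$$
\text{nonzero entries of }\hat A_i,\hat C_i\text{ are at least }2^{-b},\qquad\text{entries of }S_X,S_Y\text{ are at most }2^b.\tag{2.5}
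$$

The next lemma combines the tree interpretation of Newton's method from [5] with perturbation estimates of the kind proved in [10]. We include a proof because we need it for the undecomposed iteration.

**Lemma 2.4.** *For all $k\ge0$,*

$$
\mu-x_k\le2^{\,14m^2bL-k/2^d}\,\mu .
$$

*Proof.* A tree with $\ell$ leaves has $2\ell-1$ nodes, so every entry of $\mu$ is at least $2^{-2bL}$. Rescale the variables so that $\mu=\mathbf 1$; the Newton sequence is rescaled in the same way. The coefficients of each equation now sum to one, and the nonzero ones are at least $\gamma=2^{-6bL}$.

*Step 1.* We show by induction that $x_k\ge p_k:=\sum_{j<2^k}\mu^{(j)}$. This is clear for $k=0$. If it holds for $k$, then (2.2) and (2.3) give

$$
x_{k+1}\ge c+Q(p_k,p_k)+2Q(p_k,x_{k+1}-p_k).
$$

Suppose that $x_{k+1}\ge\sum_{j\le r}\mu^{(j)}$, where $2^k-1\le r<2^{k+1}-1$. The right side then dominates $c$ plus the sum of all $Q(\mu^{(i)},\mu^{(j)})$ with $i,j\le r$ and $\min(i,j)<2^k$. These include all pairs with $i+j\le r+1$. Hence $x_{k+1}\ge\sum_{j\le r+1}\mu^{(j)}$, and induction on $r$ gives $x_{k+1}\ge p_{k+1}$.

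*Step 2.* Let $y=\sum_jt^j\mu^{(j)}$ with $0<t<1$. We show that

$$
\|\mathbf 1-y\|\le K^m(1-t)^{2^{-d}},\qquad K=2m\gamma^{-2m}.\tag{2.6}
$$

Fix a component $\mathcal C$ of size $s$, and put $e=\mathbf 1-y_{\mathcal C}$. Let $\delta$ be the maximum of $1-t$ and the numbers $1-y_u$ for the outside variables $u$ occurring in its equations. Let $\varphi$ consist of these equations, with $t=1$ and the outside variables set to 1.

If $0\le z\le\mathbf 1$ and $\varphi(z)\le z$, then extending $z$ by ones gives a vector $u$ with $G(u)\le u$, so $z=\mathbf 1$. Write $\varphi(\mathbf 1-e)=\mathbf 1-Je+R(e)$, where $J=\varphi'(\mathbf 1)$ and $R$ is the quadratic part of $\varphi$. Comparing monomials gives

$$
0\le\varphi(y_{\mathcal C})-y_{\mathcal C}=(I-J)e+R(e)\le2\delta\mathbf 1.\tag{2.7}
$$

Suppose first that $\mathcal C$ is not nonlinear. Then $R=0$, $J$ is substochastic, and $\varphi(0)\ne0$. Thus some row sum of $J$ is at most $1-\gamma$. This row is reachable from every index in fewer than $s$ steps, so $\|J^s\|\le1-\gamma^s$. It follows that $\|e\|\le2s\gamma^{-s}\delta\le K\delta$.

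Suppose next that $\mathcal C$ is nonlinear. Then $J$ is irreducible. We have $\rho(J)\le1$, since otherwise a right Perron vector $h$ would give $\varphi(\mathbf 1-\tau h)\le\mathbf 1-\tau h$ for small $\tau>0$. Let $\lambda$ be the left Perron vector with $\|\lambda\|=1$. From $\lambda^TJ\le\lambda^T$ we get $\lambda\ge\gamma^{s-1}\mathbf 1$.

By (2.7), $e\ge\mathbf 1-\varphi(y_{\mathcal C})$. Hence $e_v\ge\gamma e_u$ along every arc $v\to u$ in $\mathcal C$, and $e\ge\gamma^{s-1}\|e\|\mathbf 1$. Multiplying (2.7) by $\lambda^T$ yields

$$
\gamma^{3m}\|e\|^2\le\lambda^TR(e)\le2m\delta,
$$

so $\|e\|\le K\sqrt\delta$. Treating each component after those on which it depends proves (2.6).

*Step 3.* The lemma is trivial for $k=0$. For $k\ge1$ take $t=1-2^{-k}$. Then $1-t^j\ge\frac12$ for $j\ge2^k$, so

$$
\mathbf 1-x_k\le\sum_{j\ge2^k}\mu^{(j)}\le2(\mathbf 1-y)\le2K^m2^{-k/2^d}\mathbf 1.
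$$

Finally, $\log(2K^m)=1+m\log(2m)+12m^2bL\le14m^2bL$. $\square$

**Theorem 2.5.** *There is an absolute constant $c_0$ with the following property. Let $n\ge2$, assume (H) and (2.5), and let $0<\varepsilon<1$. Then*

$$
(1-\varepsilon)S_X\le X_k\le S_X,\qquad(1-\varepsilon)S_Y\le Y_k\le S_Y
$$

*for all $k\ge2^{c_0n^2/\log n}\bigl(b+\log(1/\varepsilon)\bigr)$.*

*Proof.* By Lemma 2.4, it suffices that $k\ge2^d(14m^2bL+\log(1/\varepsilon))$. Apply Lemma 2.3 and $m\le2n^2$. $\square$

## 3. Embedding monotone systems

We need a notion of embedding that cannot accelerate Newton's method and that preserves the nonsingularity of its steps.

**Definition 3.1.** Let $f$ and $G$ be monotone maps. We say that $G$ *simulates* $f$ if, after reordering the variables of $G$, there is a polynomial map $\iota(z)=(z,\Gamma(z))$ with nonnegative coefficients such that

- (S1) $G(\iota(z))=(f(z),\Gamma(z))$ for all $z$;
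- (S2) $\rho(G'(\iota(z)))<1$ whenever $z\ge0$ and $\rho(f'(z))<1$.

Simulation is transitive. Its simplest instance is *naming intermediate results*. Here one adds variables whose equations involve only $z$ and earlier added variables, in such a way that eliminating them gives $f$. Condition (S1) is then clear. If $0\le(h_1,h_2)\le G'(\iota(z))(h_1,h_2)$, elimination gives $h_2\le\Gamma'(z)h_1$ and $h_1\le f'(z)h_1$, which proves (S2).

The following comparison is in the spirit of [4, Theorem 4.13].

**Lemma 3.2.** *Let $G$ simulate $f$. Suppose that $f$ has least fixed point $\mu$, and that its Newton sequence satisfies $\rho(f'(z_k))<1$ for all $k$. Then $\iota(\mu)$ is the least fixed point of $G$, and the Newton sequence of $G$ satisfies*

$$
x_k\le\iota(z_k),\qquad\rho(G'(x_k))<1.
$$

*If also $\rho(f'(\mu))<1$, then $G(u)\le u$ for some $u>0$.*

*Proof.* By (S1), $\iota(\mu)$ is a fixed point, so $G$ has a least fixed point $\nu\le\iota(\mu)$. Put $x=\iota(z_k)$, so that $x\le G(x)$, and let $h=\max(x-\nu,0)$. Since $0\le x-h\le\nu$, (2.2) gives

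$$
x-\nu\le G(x)-G(x-h)\le G'(x)h.
$$

Thus $h\le G'(x)h$, and $h=0$ by (S2). Letting $k\to\infty$ gives $\nu=\iota(\mu)$.

Suppose inductively that $x_k\le x=\iota(z_k)$, and put $y=x+\iota'(z_k)(z_{k+1}-z_k)$. Differentiating (S1) and using (2.3) for $f$ shows that $\mathcal L_x(y)=y$, where $\mathcal L$ is the linearization of $G$. Hence $\mathcal L_{x_k}(y)\le y$, and $x_{k+1}\le y\le\iota(z_{k+1})$. The bound on $\rho(G'(x_k))$ follows from (S2) and monotonicity.

For the last assertion, put $h=(I-G'(\nu))^{-1}\mathbf 1>0$. Then $G(\nu+\tau h)=\nu+\tau h-\tau\mathbf 1+O(\tau^2)$, and we take $u=\nu+\tau h$ with $\tau>0$ small. $\square$

Consider now fixed point equations for $N\times N$ matrices, whose right sides are sums of products of unknowns and nonnegative constant matrices. Scalars are regarded as multiples of $I$. By naming $I$, the constants and the partial products, we can simulate such a system by one of the form

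$$
Z_i=f_i(Z):=K_i+\sum_{j,k=2}^g\theta_{ijk}Z_jZ_k,\qquad 2\le i\le g,\tag{3.1}
$$

with $K_i\ge0$ and $\theta_{ijk}\in\{0,1\}$. The number $g$ is at most proportional to the total length of the equations.

**Proposition 3.3.** *For every $n\ge2g(g+1)N+2$, system (3.1) is simulated by a system (2.1) of order $n$ with the following properties:*

1. *$B_1=B_2=-I$, and $A_1,A_2$ are irreducible 0–1 matrices.*
2. *Every entry of $C_1,C_2$ is $0$, $1$, or an entry of some $K_i$.*
3. *If $Z\ge0$ and all $\|Z_j\|\le1$, then the entries of $\iota(Z)$ are at most $6n$.*

*Proof.* Use blocks of $N$ indices named $s_t$ and $u_{j,t}$, for $0\le t\le g$ and $2\le j\le g$, together with a primed copy $\sigma'$ of each such block $\sigma$. Reserve two further single indices $\omega_1,\omega_2$. We identify a block or an index with the corresponding rows of $I_n$, so that $\sigma X$ is a block row of $X$. Prescribe the equations

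$$
\begin{aligned}
&\sigma'X=\sigma,\qquad\sigma'Y=\sigma,\qquad s_tY=s_{t+1}&&(0\le t<g),\\
&s_jX=u'_{j,0}Y^2&&(2\le j\le g),\\
&u_{j,t}X=u_{j,t-1}Y^2,\qquad u_{j,t}Y=u'_{j,t}X^2&&(1\le t\le g),\\
&u_{i,0}Y=K_is_0+\textstyle\sum_{j,k}\theta_{ijk}\,u_{j,k}X^2&&(2\le i\le g).
\end{aligned}\tag{3.2}
$$

All other rows have right side zero. This has the form $X=A_2Y^2+C_2$, $Y=A_1X^2+C_1$. Finally, fill row and column $\omega_i$ of $A_i$ with ones, for $i=1,2$. This gives properties 1 and 2. It adds $\omega_2Y^2$ to each equation for a row of $X$ other than $\omega_2$, and $\omega_1X^2$ to each equation for a row of $Y$ other than $\omega_1$. The two exceptional equations are

$$
\omega_2X=\mathbf 1^TY^2,\qquad\omega_1Y=\mathbf 1^TX^2.\tag{3.3}
$$

*The map $\iota$.* Define $\bar X,\bar Y$ by the first line of (3.2) and

$$
s_j\bar X=Z_js_0,\qquad u_{j,t}\bar X=Z_js_t\ \ (t\ge1),\qquad u_{j,t}\bar Y=Z_js_t\ \ (t\ge0),
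$$

with all other rows zero. Every row of a product of two of these matrices is supported on the $s$-columns. Right multiplication by $\bar X$ sends such a row into the block $s_0$. Then $\bar Y$ sends it into $s_1$, and $\bar X$ annihilates it. Hence $\bar X\bar Y\bar X\bar Y\bar X=0$.

It follows that the equations

$$
\xi=\mathbf 1^T\bar Y^2+\zeta\bar Y,\qquad\zeta=\mathbf 1^T\bar X^2+\xi\bar X
$$

have a unique solution. Explicitly,

$$
\xi=\mathbf 1^T(\bar Y^2+\bar X^2\bar Y)\bigl(I+\bar X\bar Y+(\bar X\bar Y)^2\bigr),
$$

and symmetrically for $\zeta$. Both rows are supported on the $s$-columns and are polynomial in $Z$ with nonnegative coefficients.

Let $\iota(Z)=(X,Y)$ be obtained from $(\bar X,\bar Y)$ by setting $\omega_2X=\xi$ and $\omega_1Y=\zeta$. The blocks $(u_{j,0},s_0)$ of $Y$ are the original variables $Z_j$. Property 3 follows from the formulas for $\xi$ and $\zeta$. The same support argument gives

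$$
XYXYX=0,\qquad Y^kX\text{ vanishes outside block column }s_0\quad(k\ge2).\tag{3.4}
$$

At $\iota(Z)$ we have $\omega_1X=\omega_2Y=0$, and (3.3) holds. The first three lines of (3.2) hold by substitution. Since $u_{j,k}X^2=Z_js_kX=Z_jZ_ks_0$, the right side of the last line is $f_i(Z)s_0$. This proves (S1).

*Condition (S2).* Let $Z\ge0$ and $\rho(f'(Z))<1$. Suppose that $H_X,H_Y\ge0$ satisfy

$$
H_X\le A_2(YH_Y+H_YY),\qquad H_Y\le A_1(XH_X+H_XX).
$$

Then $\omega_1H_X\le\omega_2H_YY$ and $\omega_2H_Y\le\omega_1H_XX$. Both rows vanish because $XY$ is nilpotent. The added terms $\omega_2Y^2$ and $\omega_1X^2$ therefore contribute nothing. In particular, $H_X$ and $H_Y$ vanish in the rows that have a constant right side, apart from these terms.

Put $h_j=u_{j,0}H_Y$. The second and third lines of (3.2) give

$$
s_jH_X\le h_j,\qquad u_{j,t}H_Y\le u_{j,t}H_X\le h_jY^t\quad(t\ge1).
$$

The last line then gives

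$$
h_i\le\sum_{j,k}\theta_{ijk}\,(Z_jh_k+h_jY^kX).\tag{3.5}
$$

Fix a column outside the block $s_0$, and let $v_i$ be that column of $h_i$. By (3.4), $v_i\le\sum\theta_{ijk}Z_jv_k$. The matrices $\Delta_i=v_i\mathbf 1^T$ thus satisfy $\Delta\le f'(Z)\Delta$, so they vanish.

We may therefore write $h_j=\Delta_js_0$ with new matrices $\Delta_j\ge0$. Since $s_0Y^kX=Z_ks_0$, (3.5) again reads $\Delta\le f'(Z)\Delta$. Hence all $h_j$ vanish.

Only the rows $\omega_2H_X$ and $\omega_1H_Y$ remain. The columns $\omega_1,\omega_2$ of $X$ and $Y$ are zero, so (3.3) gives $\omega_2H_X\le\omega_1H_YY$ and $\omega_1H_Y\le\omega_2H_XX$. These rows also vanish by nilpotency. $\square$

Taking $N=1$ would spend at least one row on each scalar variable. The next theorem stores the variables in the entries instead.

**Theorem 3.4.** *There is an absolute constant $c_1$ with the following property. Let $f$ be a monotone map of degree at most two, with at most $m$ variables and at most $m$ monomials in total, where $m\ge2$. For every*

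$$
n\ge\sqrt m\;2^{c_1\sqrt{\log m}},
$$

*the map $f$ is simulated by a system (2.1) of order $n$. In this system $B_1=B_2=-I$, the matrices $A_1,A_2$ are irreducible 0–1 matrices, and every entry of $C_1,C_2$ is $0$, $1$, or a coefficient of $f$.*

*Proof.* Name the coefficients, products and partial sums, and introduce a chain of copies of each variable. We obtain a map in $O(m)$ variables in which every right side is a constant, a variable, or a sum or product of two variables. Moreover, each variable occurs at most twice on the right sides. This map has the form

$$
z\mapsto a+\Lambda_1z+\Lambda_2z+(\Lambda_3z)\circ(\Lambda_4z),\tag{3.6}
$$

where each $\Lambda_i$ is a sum of two partial permutation matrices.

Let $N=2^r$. By Behrend's theorem [1], there is a set $\mathcal B$ of integers in $[0,N/2)$ with no nontrivial three-term arithmetic progression and with $|\mathcal B|\ge N2^{-O(\sqrt r)}$. We may assume that $|\mathcal B|$ is a power of two. Choose $N\le\sqrt m\,2^{O(\sqrt{\log m})}$ so that $N|\mathcal B|$ is at least the number of variables in (3.6).

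Index the rows and columns of an $N\times N$ matrix $Z$ by $\mathbb Z/N\mathbb Z$, and store the variables at positions $(u,s)$ with $s\in\mathcal B$. Unused entries receive right side zero. We shall evaluate (3.6) by $O(r^2)$ matrix additions and multiplications, starting with a projection of $Z$ onto the columns in $\mathcal B$.

*Shears.* Let $P$ be the cyclic shift such that right multiplication by $P$ moves column $v$ to column $v+1$. Let $D_j$ project onto the rows whose $j$-th binary digit is 1. The composition of the $r$ maps

$$
H\mapsto(I-D_j)H+D_jHP^{2^j},\qquad0\le j<r,
$$

moves the entry at $(u,v)$ to $(u,u+v)$. Its inverse and the shear $(u,v)\mapsto(u+v,v)$ are obtained in the same way. Each uses $O(r)$ operations with 0–1 constants.

*Entrywise products.* Let $E$ and $F$ be supported on the columns in $\mathcal B$. Use shears to form $\tilde E$ and $\tilde F$, moving $E_{u,s}$ to $(u,u+s)$ and $F_{u,s}$ to $(u+s,u+2s)$. For $s\in\mathcal B$,

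$$
(\tilde E\tilde F)_{u,u+2s}=\sum_{\substack{s_1,s_2\in\mathcal B\\ s_1+s_2\equiv2s\ (\mathrm{mod}\ N)}}E_{u,s_1}F_{u+s_1-s_2,\,s_2}=E_{u,s}F_{u,s}.
$$

Indeed, the congruence is an equality of integers, which forces $s_1=s_2=s$. An inverse shear moves this entry to $(u,2s)$. Right multiplication by $\sum_{s\in\mathcal B}e_{2s}e_s^T$ then gives $E\circ F$. Thus an entrywise product costs $O(r)$ operations.

*Permutations.* Identify the storage positions with binary strings of length $r'\le2r$, using the digits of $u$ and of the rank of $s$ in $\mathcal B$. By Beneš's theorem [2], every permutation of these strings is a product of $2r'-1$ layers. Each layer exchanges some of the pairs of strings that differ only in one fixed digit.

A layer has the form $H\mapsto M_0\circ H+M_1\circ H^\flat$. Here $M_0,M_1$ are 0–1 matrices supported on the columns in $\mathcal B$, and $H^\flat$ is $H$ multiplied on the left or right by a permutation matrix. A partial permutation requires one further entrywise product with a 0–1 matrix. Each $\Lambda_i$ therefore costs $O(r^2)$ operations.

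Naming all intermediate matrices gives a system (3.1) with $g=O(r^2)$. Proposition 3.3 now applies to every order above $O(Nr^4)=\sqrt m\,2^{O(\sqrt{\log m})}$. $\square$

## 4. Slow examples

The first example rests on the following result.

**Theorem 4.1** (Pierre [8]). *There is a constant $c>0$ such that, for all large $N$, some nondeterministic finite automaton with $N$ states accepts a well-bracketed word over two kinds of brackets, but accepts no such word of length less than $2^{cN^2/\log N}$.*

We may take the automaton to have one initial state and no empty transitions.

**Example 4.2.** Let $N\ge8$ be a large power of two. Take such an automaton with states $1,\dots,N-1$ and initial state 1. Let $\Lambda$ be the length of its shortest accepted well-bracketed word.

Divide the 0–1 transition matrix of each bracket by $N$, and complete it to a stochastic matrix by adding an absorbing state $N$. Call the resulting matrices $P_1,P_2$ for the opening brackets and $R_1,R_2$ for the closing brackets. Let $\phi$ be the indicator vector of the accepting states, and put $E=e_1e_1^T$. Consider

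$$
\begin{aligned}
D&=\tfrac34I+\tfrac18(P_1DR_1D+P_2DR_2D),\\
T_1&=\tfrac12T_1^2+\tfrac12ED(\mathbf 1-\phi)e_1^T,\\
T_2&=T_1T_2+ED\phi e_1^T,\\
T_3&=T_1T_3+T_2.
\end{aligned}\tag{4.1}
$$

The first equation produces a very small positive number, and the other three amplify it to 1. The effect of very small solution entries on Newton's method is also discussed in [10].

**Theorem 4.3.** *There is a constant $c_2>0$ such that, for all large $n$, some system (1.1) of order $n$ has the following properties.*

1. *It satisfies (H+), and (2.5) holds with $b=\log(6n)$.*
2. *$B_1=B_2=-I$, the $A_i$ are 0–1 matrices, and the entries of the $C_i$ are multiples of $1/N$ in $[0,1]$, for some integer $N\le n$.*
3. *Every step of (1.2) is uniquely solvable. One entry of $S_Y$ equals $1$, while the same entry of $Y_k$ is less than $1/2$ for all $k\le2^{c_2n^2/\log n}$.*

*Proof.* The least solution $D$ of the first equation in (4.1) is a sum over well-bracketed words. A word with $j$ pairs of brackets contributes $8^{-j}(3/4)^{j+1}$ times the corresponding product of the matrices $P_i,R_i$. The weights sum to the least root of $x=\frac34+\frac14x^2$, which is 1. Thus $D$ is stochastic.

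Put $\eta=e_1^TD\phi$. Only accepted words contribute to $\eta$, and there are at most $8^j$ well-bracketed words with $j$ pairs. Hence

$$
0<\eta\le\sum_{j\ge\Lambda/2}(3/4)^{j+1}=3\,(3/4)^{\Lambda/2}.
$$

The remaining components of the least solution are

$$
T_1=(1-\sqrt\eta)E,\qquad T_2=\sqrt\eta\,E,\qquad T_3=E.
$$

The Jacobian of (4.1) at this solution is block triangular. With respect to the row sum norm, its diagonal block for $D$ has operator norm at most $\frac12$. The other three have operator norm at most $1-\sqrt\eta$. Its spectral radius is therefore less than one, and the same holds at all Newton iterates.

The iterates of $T_1,T_2,T_3$ lie between zero and the least solution, so they have the form $p_kE,q_kE,r_kE$. By (2.3),

$$
p_{k+1}\le p_kp_{k+1}-\tfrac12p_k^2+\tfrac12.
$$

Since $p_k<1$, this gives $1-p_{k+1}\ge\frac12(1-p_k)$, and so $1-p_k\ge2^{-k}$. The inequality $x_k\le f(x_k)$ of Theorem 2.2 gives $q_k\le p_kq_k+\eta$ and $r_k\le p_kr_k+q_k$. Consequently

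$$
r_k\le4^k\eta\le3\cdot4^k(3/4)^{\Lambda/2}.
$$

For large $\Lambda$, this is less than $1/2$ whenever $k\le\Lambda/20$.

Bring (4.1) to the form (3.1), where $g$ is an absolute constant. Let $N$ be the largest power of two with $2g(g+1)N+2\le n$, and apply Proposition 3.3. All named matrices have norm at most one at the solution, which gives the bound on $b$. Property 2 follows from the entries of the constants in (4.1).

Lemma 3.2 provides the positive pair $(U,V)$ required by (H+) and the nonsingularity of the steps. It also shows that the entry of $Y_k$ representing $(T_3)_{11}$ is at most $r_k$ and tends to 1. Since $N=\Theta(n)$, Theorem 4.1 gives $\Lambda\ge2^{\Omega(n^2/\log n)}$. $\square$

Theorems 2.5 and 4.3 show that, for $b=\log(6n)$, the worst-case number of steps needed to reach relative error $1/2$ is $2^{\Theta(n^2/\log n)}$, under either (H) or (H+).

In Example 4.2 the Jacobian of the equations is nonsingular at the solution, so convergence is eventually quadratic. Under (H), slow convergence can persist forever. To measure this, let

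$$
\kappa(n)=\sup\ \limsup_{k\to\infty}\frac{k}{\log(1/\|x_k-\mu\|)},
$$

where the supremum runs over all systems of order $n$ satisfying (H). The quotient is read as zero if $x_k=\mu$. Thus $\kappa(n)$ is the worst asymptotic number of steps per bit.

**Example 4.4.** The following is a variant of the slow family in [4, Section 7]:

$$
z_1=\tfrac12z_1^2+\tfrac12,\qquad z_j=\tfrac12z_j^2+\tfrac12z_{j-1}\quad(2\le j\le m).\tag{4.2}
$$

Its least solution is $\mathbf 1$. The first coordinate of the $k$-th Newton iterate is $1-2^{-k}$. Every iterate satisfies $z\le f(z)$, so $(1-z_j)^2\ge1-z_{j-1}$. The error in the last coordinate is therefore at least $2^{-k/2^{m-1}}$. At each iterate, the Jacobian is triangular with diagonal entries $z_j<1$.

**Theorem 4.5.** *There are constants $c_3,c_4>0$ such that, for all large $n$,*

$$
n^2\,2^{-c_3\sqrt{\log n}}\le\log\kappa(n)\le c_4\,\frac{n^2}{\log n}.
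$$

*The lower bound holds for systems with $B_1=B_2=-I$, irreducible 0–1 matrices $A_i$, and entries of $C_i$ in $\{0,\frac12,1\}$, for which every step of (1.2) is uniquely solvable.*

*Proof.* Lemma 2.4 bounds the limit superior for each system by $2^d$, so Lemma 2.3(a) gives the upper bound.

System (4.2) has $2m$ monomials. By Theorem 3.4 it is simulated by a system of order $n$, with the stated coefficients, for some $m\ge n^22^{-O(\sqrt{\log n})}$. By Lemma 3.2 this system satisfies (H), has nonsingular Newton steps, and has error at least $2^{-k/2^{m-1}}$ for every $k$. Hence $\kappa(n)\ge2^{m-1}$. $\square$

The same argument shows that any system (2.1) simulating (4.2) has $d\ge m-1$, and hence has order $\Omega(\sqrt{m\log m})$. Thus the order in Theorem 3.4 is optimal up to a factor $m^{o(1)}$, and it cannot be reduced to $O(\sqrt m)$.

## 5. Conclusion

Exchanging the unknowns in the linear terms of two quadratic matrix equations produces a system that can simulate general monotone quadratic systems of nearly $n^2$ terms. For data of logarithmic size in the sense of (2.5), the Newton iteration (1.2) needs $2^{\Theta(n^2/\log n)}$ steps in the worst case to obtain one correct bit, even under the hypotheses of [7]. These are worst-case statements in exact arithmetic, and they do not conflict with the fast convergence reported in [7] for random positive data.

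For the asymptotic cost of a bit under (H), we have determined $\log\kappa(n)$ only up to a factor $n^{o(1)}$. The construction in Theorem 3.4 works with any progression-free set, so a substantially smaller upper bound for $\kappa(n)$ would also give an upper bound for the size of such sets. The exact order of $\log\kappa(n)$ remains open.
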